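\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Overlapping Communication with Computation in Blockwise Federated Learning: Tight Inapproximability of the Routing Open Shop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blockwise federated learning (FL) over 6G satellite networks passes submodels from cluster to cluster, so that some are being trained while others are in transit. This paper asks how well a polynomial-time scheduler can overlap the two activities. We study the latency of one sweep, in which every submodel is trained once, without interruption, at every cluster. Training times may depend arbitrarily on the submodel and the cluster, and transmission delays form a metric. This is the classical routing open shop problem, for which the best published approximation ratio is logarithmic and the existence of a constant ratio was open. We prove that no constant ratio is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when all clusters lie on a line. With $m$ submodels and $m$ clusters, the ratio must be $\Omega(\log\log\log m)$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$. A randomized algorithm matches this bound, so under the latter assumption the approximability threshold is $\Theta(\log\log\log m)$. The proof views a short schedule as a short description of each submodel, and uses a reduction from linear equations in which short descriptions cannot separate the submodels that compete for a cluster.
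\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ixth}-generation (6G) networks are expected to bring machine learning to regions that terrestrial infrastructure does not reach. Low Earth orbit (LEO) constellations can connect clusters of clients in such regions, and federated learning (FL) \cite{fedavg} lets the clusters train one model without pooling their data. Because the clients are slow and the clusters are far apart, both computation and communication contribute to the training time.

Wang and Tan \cite{parablockpp} address this with $\mathrm{ParaBlock}$++, a hierarchical framework that cuts the model into submodels and circulates them among the clusters. They optimize resource allocation for a fixed rotation, and they account for the total cost as a training term plus a traveling salesman term. Behind this design lies a scheduling question. Suppose that the scheduler knows every training time and may choose the route and timetable of every submodel. How close can it come to the smallest possible latency?

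Each half of the question is easy up to a factor of two. Without transmission delays it is an open shop, which greedy scheduling handles. Without training times it is a metric traveling salesman problem. Their combination is the \emph{routing open shop} of Averbakh, Berman, and Chernykh \cite{abc}. Its best published approximation ratio is logarithmic \cite{kononov}. To our knowledge, the only known hardness factors were small constants inherited from its special cases.

We show that the combination is harder than its two halves by an unbounded factor, and we determine that factor. Let $m$ be the smaller of the number of submodels and the number of clusters. For non-preemptive training with arbitrary training times, our contributions are the following.
\begin{itemize}
\item We prove that the routing open shop has no constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds on a line, with equally many submodels and clusters.
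\item We prove that the best ratio is $\Omega(\log\log\log m)$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$. To show that this hardness bound cannot be improved, we also give a matching randomized algorithm.
\item As the main tool, we turn a Boolean formula into a family of distributions with a quadratic information gap. For a parameter $M$, a label of $O(M\log M)$ bits almost perfectly tells the distributions apart if the formula is satisfiable. Otherwise, even $M^2/8$ bits give only exponentially small advantage.
\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} defines the scheduling model, and Section \ref{sec:construction} constructs the hard instances. Section \ref{sec:analysis} states the results, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Blockwise and Satellite-Assisted Federated Learning}

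$\mathrm{ParaBlock}$ \cite{parablock} runs the communication of one block alongside the training of the next. Han \emph{et al.} \cite{gts} optimize local computation and data offloading in ground-to-satellite FL. $\mathrm{ParaBlock}$++ \cite{parablockpp} combines these two lines. We treat the outcome of resource allocation as input and study the schedule itself. We make no claim about convergence of the trained model.

\subsection{The Routing Open Shop}

In scheduling terminology, our submodels are traveling machines and our clusters are jobs. For $s$ machines, the approximation ratio was reduced from $O(s)$ \cite{abc} to $O(\sqrt s)$ \cite{cks}, to $O(\log s(\log\log s)^{1+\epsilon})$ \cite{yuzhang}, and to $O(\log s)$ \cite{kononov}. The open shop without travel is NP-hard to approximate below $5/4$ \cite{short}, and a recent preprint raises this to $4/3$ \cite{flowtight}.

For flow shops, where the order of visits is prescribed, Feige and Scheideler \cite{fs} and Mastrolilli and Svensson \cite{ms} developed the use of widely separated operation lengths to force long schedules, starting from acyclic job shops. Superconstant hardness for such ordered problems is proved in \cite{ms,flowtight}. We also use separated lengths. Those lower bounds, however, exploit the fact that a short operation must wait for a long one. In our problem a submodel may skip a busy cluster and return later, so a different argument is required.

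\subsection{Tools from Complexity and Combinatorics}

We start from H\aa stad's theorem on linear equations \cite{hastad} and Raz's parallel repetition theorem \cite{raz}. Encoding repeated equations by Hadamard codes is due to Khot \cite{khot}, whose paper also proves a coloring gap of $q$ versus $q^{\Omega(\log q)}$ that resembles our information gap. Replacing only a few equations by variables, so that the encoding hides which ones were replaced, comes from Khot and Safra \cite{ks}. Moment estimates for related encodings appear in \cite{kms}, and our bound on products of linear forms is the Cauchy--Schwarz complexity argument of \cite{gt}. On the scheduling side we use random delays with the local lemma \cite{lmr}, the matching analysis of multiple-choice hashing \cite{fpss}, and entropy to select a regular scale, in the spirit of \cite{tao}.

\section{Submodel Training and Transmission Model}\label{sec:model}

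\subsection{The Sweep Model}

There are $s$ submodels, which we also call \emph{blocks}, and $n$ clusters. The clusters and a depot are points of a metric space whose distances are transmission delays. Several clusters may share a point. For each block $b$ and cluster $i$ there is an \emph{operation} of length $p_{b,i}>0$, namely the time that cluster $i$ needs to train block $b$.

A \emph{schedule} executes every operation without interruption. A cluster executes one operation at a time. A block must remain at a cluster throughout its operation there, and it needs the metric distance to move between clusters. Each block executes one operation at a time, and it may visit the clusters in any order. All blocks start and finish at the depot. Links have no capacity constraints, and background propagation of parameter copies is not charged.

The \emph{load} of a block or a cluster, with respect to a set of operations, is the total length of its operations in that set.

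\subsection{Passes}

Fix a closed tour through the depot and all clusters. A \emph{pass} of duration $T$ places a set of operations in $[0,T]$, ignoring travel, so that the operations of each cluster are disjoint and those of each block are disjoint and follow the order of the tour. Now delay all operations of each cluster by its distance from the depot along the tour. The pass becomes feasible, and it takes time $T$ plus the tour length. Passes can be run one after another.

\subsection{Optimization Objective}

The latency of a schedule is the time at which the last block returns. We denote the minimum latency by $T^*$.

The hardness results need training times that depend on the pair $(b,i)$, as may happen when different layers run at different speeds on different hardware. If $p_{b,i}=x_by_i$ is a product of a submodel size and a cluster factor, a constant ratio is easy. Send the blocks through one pass in a common order. Its duration is the weight of a monotone path in the matrix $(x_by_i)$. Each step of the path enters a new row or a new column, so the weight is at most the largest block load plus the largest cluster load.

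\section{Construction of the Hard Instances}\label{sec:construction}

The input is a 3CNF formula of size $N\geq2$ and an integer $C\geq2$, the latency that we want to rule out.

Each cluster will have $d\geq2C$ \emph{levels} of operations with very different lengths. In a schedule of latency $C$, a typical block passes a given cluster fewer than $d$ times. If all levels draw on what looks like one population of blocks, then each level spoils one more visit for a fraction of that population, until some blocks have no visit left. If the populations can be told apart, they can travel in separate convoys. The formula determines which case occurs.

\subsection{Parameters}

Let $d$ be the power of two with $2C\leq d<4C$, and let $\F=\{c_1,\ldots,c_d\}$ be the field with $d$ elements. Put
\begin{align}\label{eq:alpha}
\alpha_0=\frac12,\qquad \alpha_{k+1}=\frac{\alpha_k^2}{16Cd^2},\qquad \eta=\frac{\alpha_d}{2}.
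\end{align}
For a power of two $M$, put $\sigma=M^8$ and $w=1+\lceil4d\eta^{-2}\ln\sigma\rceil$. We take the least such $M$ that exceeds a sufficiently large absolute constant and satisfies
\begin{align}\label{eq:M}
M\geq64\,d\,w^d\log_2M.
\end{align}
Since $\ln(1/\eta)=2^{O(C)}$, we have $\ln M=O(d\ln(d/\eta))=2^{O(C)}$. Define
\begin{gather*}
e_k=Mw^k,\quad J_k=\{e_{k-1}+1,\ldots,e_k\},\quad \Delta=\sigma^{e_d},\\
L=2^{M^2/8},\quad Z=M^6,\quad Q=Zd^M,\\
r=M^{13},\quad \beta=M^{-10},\quad \delta=M^{-19}.
\end{gather*}
We will use the following consequences of Eq. \eqref{eq:M}:
\begin{gather}
M\geq\max\{4d\eta^{-2},d^2\},\qquad e_d\leq M^2,\notag\\
\Delta^d\leq L,\qquad 2^M\leq Q\leq\sigma^{M/4}.\label{eq:facts}
\end{gather}

\subsection{The Two-Prover Game}

Lemma A.1, with the above $\delta$, turns the formula into a list of three-variable linear equations over $\F_2$. We read them as equations over $\F$, so the solutions of one equation form an affine plane in $\F^3$.

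A verifier picks a tuple $U$ of $r$ independent uniform equations. It forms a tuple $V$ by treating each equation independently. With probability $1-\beta$ the equation is kept. Otherwise it is replaced by the variable in a uniformly chosen one of its three positions.

Let $\mathcal S_U$ be the product of the $r$ solution planes. Let $\mathcal S_V$ be the corresponding product, with a factor $\F$ for each replaced equation. The chosen positions define an affine surjection $\pi:\mathcal S_U\to\mathcal S_V$. One prover sees $U$ and answers $x\in\mathcal S_U$. The other sees $V$ and answers $y\in\mathcal S_V$. They win if $\pi(x)=y$. We write $\mathcal A_U$ and $\mathcal A_V$ for the spaces of $\F$-valued affine functions on $\mathcal S_U$ and $\mathcal S_V$.

\subsection{Profiles and Contexts}

A \emph{profile} is a triple $v=(z,U,\varphi)$ with $z\in[Z]$ and $\varphi\in\mathcal A_U^M$. For $a\in\F^M$ we write $a\cdot\varphi=\sum_ta_t\varphi_t\in\mathcal A_U$.

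A random \emph{context} $\omega$ consists of $Z$ independent triples $(V_z,\psi_z,a_z)$. Here $V_z$ is drawn as by the verifier, $\psi_z$ is uniform in $\mathcal A_{V_z}$, and $a_z$ is uniform in $\F^M\setminus\{0\}$. For each level $k\in[d]$, a context defines a distribution $P_{\omega,k}$ on profiles. Choose $z$ uniformly. Draw $(U,\pi)$ from the verifier's distribution conditioned on $V=V_z$. Then choose $\varphi$ uniformly subject to
\begin{align}\label{eq:constraint}
a_z\cdot\varphi=\psi_z\circ\pi+c_k.
\end{align}
The average $\bar P=\E_\omega P_{\omega,k}$ does not depend on $k$, since $\psi_z+c_k$ is uniform. It gives every profile positive probability.

By listing all outcomes of the random choices, we regard $\omega$ as uniform on a multiset $\Omega$ of size $N^{M^{O(1)}}$. Under $\bar P$ the triple $(U,V_z,\pi)$ has the verifier's distribution. Hence the values $\bar P(v)$ have a common denominator $R=N^{M^{O(1)}}$. In particular, there are at most $R$ profiles.

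\subsection{Clusters, Blocks, and Operations}

The metric space is $[0,1]$, with the depot at $0$. Put $G=(RQ2^{M^2})^3$. There is one cluster for every triple
\begin{align*}
i=(g,\tau,\omega)\in[G]\times(J_1\times\cdots\times J_d)\times\Omega,
\end{align*}
and it is located at $g/G$. Let $n$ be the number of clusters. For every profile $v$ we create $n_v=n\bar P(v)$ blocks, so that $s=n$ and $n_v\geq n/R$. To draw a block from $P_{\omega,k}$, draw a profile and then a uniform block with that profile. The $Q$ intervals $(h/Q,(h+1)/Q]$ are called \emph{pieces}. Alg. \ref{alg:reduction} generates the training times.

\begin{algorithm}[t]
\caption{Generation of the training times}
\label{alg:reduction}
\begin{algorithmic}[1]
\FOR{each cluster $i=(g,(j_1,\ldots,j_d),\omega)$ and $k\in[d]$}
\STATE Create $\sigma^{j_k}/d$ \emph{drawn} operations of level $k$ and length $2\sigma^{-j_k}$ at $i$. Choose their blocks independently from $P_{\omega,k}$.
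\ENDFOR
\STATE Mark a drawn operation if another drawn operation has the same block and cluster.
\STATE Mark a drawn operation if the drawn operations of its block in its piece have total length above $4/Q$.
\STATE Discard the marked operations. The others are \emph{retained}.
\STATE Give every pair $(b,i)$ that has no retained operation a \emph{filler} operation of length $1/n$.
\end{algorithmic}
\end{algorithm}

With respect to the retained operations, every cluster has load at most $2$ and every block has load at most $4$. All retained lengths are multiples of $1/\Delta$ and are at most $2Q^{-4}$. The construction takes time $N^{M^{O(1)}}$.

\section{Approximability Analysis}\label{sec:analysis}

\subsection{Notations}

We write $m=\min\{s,n\}$ and take $m$ to be large when it appears in iterated logarithms. An algorithm has \emph{ratio} $\rho$ if, with probability at least $2/3$, it returns a schedule of latency at most $\rho T^*$. For a map $F$ on blocks, $F(P)$ is the distribution of $F(b)$ when $b\sim P$. Total variation distance is denoted by $\TV$.

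\subsection{Assumptions}

\noindent\textbf{Assumption 1}. $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\noindent\textbf{Assumption 2}. $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log N)})$.

Only Theorem 1 uses these assumptions.

\subsection{Approximability Results}

\noindent\textbf{Theorem 1} (Inapproximability). Consider routing open shop instances on a line with $s=n=m$.
\begin{itemize}
\item[(a)] Under Assumption 1, no polynomial-time algorithm has a constant ratio.
\item[(b)] There is an absolute constant $c>0$ such that, under Assumption 2, no polynomial-time algorithm has ratio $c\log\log\log m$.
\end{itemize}

Theorem 1 rests on three properties of the instances of Section \ref{sec:construction}.\\

\noindent\textbf{Theorem 2} (Short labels do not separate levels). If the formula is unsatisfiable, then for every map $F$ from the blocks to a set of at most $L=2^{M^2/8}$ labels and every $k\in[d]$,
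\begin{align*}
\E_\omega\,\TV\big(F(P_{\omega,1}),F(P_{\omega,k})\big)\leq9\cdot2^{-M/8}\leq\eta.
\end{align*}

\noindent\textbf{Theorem 3} (Latency for unsatisfiable formulas). If the formula is unsatisfiable, then $T^*>C$ with probability at least $0.9$.\\

\noindent\textbf{Theorem 4} (Latency for satisfiable formulas). There is an absolute constant $C_0$, independent of $C$, such that if the formula is satisfiable, then $T^*\leq C_0$ with probability at least $0.9$.\\

The last result shows that Theorem 1(b) has the right order.\\

\noindent\textbf{Theorem 5} (Matching ratio). In every metric space, a schedule of latency $O(\log\log\log m)\,T^*$ can be computed in expected polynomial time.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that overlapping training with transmission creates a difficulty that neither activity has alone. With arbitrary non-preemptive training times, sweep latency has no constant-factor approximation under Assumption 1, and its approximability threshold is $\Theta(\log\log\log m)$ under Assumption 2.

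These are worst-case asymptotic statements. The hard instances are very large and use many different training times, whereas product-form times admit a simple constant ratio. It remains open whether the reduction can be derandomized, and whether the triple-logarithmic bound holds under $\mathrm P\neq\mathrm{NP}$. Our proof also relies on uninterrupted operations, so it does not cover training that may be checkpointed and resumed.

\onecolumn
\appendices

\section*{Appendix A: Technical Lemmas}

\noindent\textbf{Lemma A.1} \cite{hastad}. Let $\delta\leq1/8$ be a power of $1/2$. A 3CNF formula of size $N$ can be transformed in time $N^{O(\log(1/\delta))}\exp(\delta^{-O(1)})$ into a list of three-variable linear equations over $\F_2$ with the following property. If the formula is satisfiable, some assignment satisfies at least a $1-\delta$ fraction of the equations. Otherwise, every assignment satisfies at most a $3/4$ fraction. (The time is that of H\aa stad's construction with $O(\log(1/\delta))$ repetitions and one equation per random string of his verifier.)\\

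\noindent\textbf{Lemma A.2} \cite{raz}. There is an absolute constant $\gamma<1$ with the following property. If a two-prover game has value at most $11/12$ and at most four answers per question, then its $t$-fold parallel repetition has value at most $\gamma^t$.\\

\noindent\textbf{Lemma A.3} (Local lemma, see \cite{mt}). Let finitely many events $A$ be determined by independent variables. Suppose that numbers $x_A\in(0,1)$ satisfy $\Pr[A]\leq x_A\prod_{A'}(1-x_{A'})$, where $A'$ ranges over the other events that share a variable with $A$. Then some outcome avoids all the events. Resampling the variables of occurring events finds one in at most $\sum_Ax_A/(1-x_A)$ expected steps.\\

\noindent\textbf{Lemma A.4} (Flow shop bounds). Suppose that a set of operations has all block and cluster loads at most $X$.
(a) If the lengths are positive integers, the set has a pass of duration $O(X\log^2(2X))$ \cite{fs}.
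(b) If there are $n$ clusters, a pass of duration $O(X\log^2(2n))$ can be computed in polynomial time \cite{ssw}.\\

In the \emph{timetable with delay $t$}, a block executes its operations in tour order, starting at time $t$ and never waiting. Suppose that all lengths are multiples of $h$. For two operations of lengths $p$ and $p'$ belonging to different blocks, fix the delay of the second block. Then
\begin{align}\label{eq:overlap}
\text{at most $(p+p')/h$ delays in $h\mathbb Z$ for the first block make the two operations overlap.}
\end{align}
At each cluster, order the operations by decreasing length, with ties broken in a fixed way. Given all delays, we \emph{postpone} every operation that overlaps an operation of the same cluster that precedes it in this order. The operations that are not postponed form a pass.\\

\noindent\textbf{Lemma A.5} (Reducing block loads). Suppose that all lengths are multiples of $h$, where $1/h$ is an integer. Let block loads be at most $x\leq4$ and cluster loads at most $y\leq4$. Then one pass of duration $1+x$ leaves all block loads at most $2xy$. It can be found in time polynomial in $1/h$ and the instance size.

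\noindent\textit{Proof}. Use delays in $h\mathbb Z\cap[0,1)$. Let $\Psi$ be the sum of $\min\{p,p'\}$ over all overlapping pairs of operations at a common cluster, and let $\Psi_b$ be the part that involves block $b$. By \eqref{eq:overlap}, the average of $\Psi_b$ over the delay of $b$ is at most
\begin{align*}
\sum(p+p')\min\{p,p'\}\leq2\sum pp'\leq2xy,
\end{align*}
where the sums run over the operations of $b$ and the other operations at their clusters. While some $\Psi_b$ exceeds $2xy$, move $b$ to its best delay. This decreases $\Psi$ by at least $h$. At termination, the postponed load of $b$ is at most $\Psi_b\leq2xy$. \hfill\qedsymbol\\

\noindent\textbf{Lemma A.6} (One length per cluster). Suppose that all loads are at most $1$, all lengths are at most $\xi\leq1/2$, and the operations of any one cluster have equal length. Then six passes of duration $17$ leave all cluster loads at most $4\sqrt\xi$.

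\noindent\textit{Proof}. Give each block three timetables, with independent uniform delays in $[0,16)$. Consider a cluster with $q\leq1/p$ operations of length $p$. For each of the three trials, divide time into slots of length $p$. At most $54/p$ slots are needed in total. Join each operation to the three slots in which it starts, and take a maximum matching. Matched operations with the same trial and the same slot parity do not overlap. The matched operations of all clusters therefore form six passes.

Suppose that at least $t\geq1$ operations of the cluster are unmatched. By Hall's theorem, for some $u\geq t$ there are $u$ operations whose slots all lie in a set of $u$ slots. This has probability at most
\begin{align*}
\sum_{t\leq u\leq q}\Big(\frac{e}{pu}\Big)^u\Big(\frac{54e}{pu}\Big)^u\Big(\frac{up}{16}\Big)^{3u}\leq\sum_{u\geq t}e^{-2u}\leq e^{-t}.
\end{align*}
Take this event with $t=2\xi q+2\ln(1/p)$ as the bad event $A$ of the cluster, and put $x_A=p^2$. The events that involve a given block have $\sum x_{A'}\leq\xi$. The product in Lemma A.3 is thus at least $e^{-2\xi q}$, and the lemma applies. The unmatched load is then at most $pt\leq2\xi+2p\ln(1/p)\leq4\sqrt\xi$. \hfill\qedsymbol

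\section*{Appendix B: Proof of Theorem 1}

\noindent\textit{Proof}. Schedules can be checked in polynomial time, so repetition raises the success probability of an algorithm to $0.99$. Suppose that its ratio on the constructed instances is at most $C/C_0$. Accept the formula if the algorithm finds a schedule of latency at most $C$. By Theorems 3 and 4, this decision is correct with probability at least $0.89$. Implementing the random choices with fair bits adds only a negligible error. The running time is $N^{M^{O(1)}}$, where $\ln M=2^{O(C)}$.

For (a), take $C$ to be a sufficiently large constant. The running time is then polynomial.

For (b), take $C=\lfloor c'\log\log\log N\rfloor$ for large $N$, with an absolute constant $c'>0$ so small that the construction takes time at most $N^{\log N}$. Then $m\leq N^{\log N}$, and hence $\log\log\log m\leq2\log\log\log N$. The ratio $c\log\log\log m$ with $c=c'/(4C_0)$ is at most $C/C_0$. Satisfiability would then be decided in randomized time $N^{O(\log N)}$. \hfill\qedsymbol

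\section*{Appendix C: Proof of Theorem 2}

\noindent\textit{Notes on notation}. Norms and Fourier coefficients on $\mathcal A_U$ and $\mathcal A_V$ refer to the uniform probability measure. The characters of $\mathcal A_U$ are $\chi\mapsto(-1)^{\mathrm{Tr}\,\Theta(\chi)}$, where $\Theta$ is an $\F$-linear functional and $\mathrm{Tr}:\F\to\F_2$ is the trace. If $\Theta(1)=c\neq0$, then $\Theta(\chi)=c\,\chi(x)$ for a unique $x\in\mathcal S_U$, and we index the character by $(c,x)$. The same applies to $\mathcal A_V$.\\

\noindent\textit{Proof}. \textit{1) Value of the game.} Apply an $\F_2$-linear map $\F\to\F_2$ that fixes $1$ to every entry of the answers. This turns a strategy over $\F$ into one over $\F_2$ that wins at least as often. Over $\F_2$, the game with one equation and one of its variables has value at most $11/12$. Indeed, the second prover's assignment violates at least a quarter of the equations, and on each of them the provers lose with probability at least $1/3$. Condition on the set of replaced coordinates and on the equations in the other coordinates. Lemma A.2 then bounds the value of our game by
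\begin{align}\label{eq:value}
(1-\beta+\beta\gamma)^r\leq e^{-(1-\gamma)M^3}\leq2^{-2M^2}.
\end{align}

\textit{2) The distribution of $\psi\circ\pi$.} Fix $U$. Draw $(V,\pi)$ given $U$, and draw $\psi$ uniformly from $\mathcal A_V$. Let $D_U$ be the density of $\psi\circ\pi$ on $\mathcal A_U$. An element of $\mathcal A_U$ is specified by its value at a fixed point and by $r$ linear forms, one on the direction space of each solution plane. For $\psi\circ\pi$ these data are independent, and the value is uniform. Each form is uniform with probability $1-\beta$, and is otherwise uniform on a one-dimensional subspace. Thus $D_U=\prod_{t=1}^rD_t$, where the factors are independent under the uniform measure, $\E D_t=1$, and $|D_t-1|\leq\beta d$.

Put $p=M^2+2$. From $D_t\leq e^{D_t-1}$ and Hoeffding's lemma we get $\E D_U^p\leq\exp(rp^2\beta^2d^2/2)\leq e^{2/M}\leq2$. Therefore
\begin{align}\label{eq:tail}
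\E\big[D_U\mathbf 1_{D_U>2}\big]\leq2^{1-p}\,\E D_U^p\leq2^{-M^2}.
\end{align}

\textit{3) Test functions.} By convexity of $\TV$, it suffices to treat one fixed $z$, which we omit from the notation. Let $f_{U,\lambda}(\varphi)$ be the fraction of the blocks with profile $(z,U,\varphi)$ that have label $\lambda$. Put
\begin{align*}
\mu_{V,a,\psi}(\lambda)=\E_{U,\pi\mid V}\,\E_\varphi\big[f_{U,\lambda}(\varphi)\,\big|\,a\cdot\varphi=\psi\circ\pi\big].
\end{align*}
With $\bar c=c_k-c_1$, we have to bound $\mathrm{Adv}=\E_{V,a,\psi}\TV(\mu_{V,a,\psi},\mu_{V,a,\psi+\bar c})$. Let $S_{V,a}(\psi)$ be the set of labels to which the first of these distributions gives more mass, and define
\begin{align*}
u_{V,a,\lambda}(\psi)=\mathbf 1[\lambda\in S_{V,a}(\psi)]-\mathbf 1[\lambda\in S_{V,a}(\psi-\bar c)].
\end{align*}
This function is bounded by $1$ in absolute value and sums to zero on every set $\psi+\F$. Moreover, $\mathrm{Adv}=\sum_\lambda\E[\mu_{V,a,\psi}(\lambda)u_{V,a,\lambda}(\psi)]$. Define a function on $\mathcal A_U$ by
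\begin{align*}
\Gamma_{U,a,\lambda}(\chi)=|\mathcal A_U|\;\E_{V,\pi,\psi\mid U}\big[u_{V,a,\lambda}(\psi)\,\mathbf 1[\psi\circ\pi=\chi]\big],
\end{align*}
so that $|\Gamma_{U,a,\lambda}|\leq D_U$. For uniform $\varphi\in\mathcal A_U^M$, the function $a\cdot\varphi$ is uniform in $\mathcal A_U$. Hence
\begin{align*}
\mathrm{Adv}=\sum_\lambda\E_{U,a,\varphi}\big[f_{U,\lambda}(\varphi)\,\Gamma_{U,a,\lambda}(a\cdot\varphi)\big].
\end{align*}
Put $\Gamma'_{U,a,\lambda}=\Gamma_{U,a,\lambda}\mathbf 1_{D_U\leq2}$ and $H_{U,\lambda}(\varphi)=\E_a\Gamma'_{U,a,\lambda}(a\cdot\varphi)$. We use Eq. \eqref{eq:tail}, the identity $\sum_\lambda f_{U,\lambda}=1$, and the fact that $M$ is even, to obtain
\begin{align}\label{eq:adv}
\mathrm{Adv}\leq L2^{-M^2}+\E_{U,\varphi}\max_\lambda|H_{U,\lambda}(\varphi)|\leq L2^{-M^2}+\Big(\sum_\lambda\E_{U,\varphi}H_{U,\lambda}(\varphi)^M\Big)^{1/M}.
\end{align}

\textit{4) Fourier coefficients.} Fix $a$ and $\lambda$, and omit them from the subscripts. A character with $\Theta(1)=0$ is invariant under adding constants, so its coefficient in $\Gamma_U$ vanishes. The other coefficients are
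\begin{align*}
\widehat\Gamma_U(c,x)=\E_{V,\pi\mid U}\,\widehat u_V(c,\pi(x)).
\end{align*}
Let the first prover choose $(c,x)$ maximizing $|\widehat\Gamma_U(c,x)|$ and answer $x$. Let the second prover answer $y$ with probability at least $\sum_{c'\neq0}\widehat u_V(c',y)^2$, which Parseval's identity permits. By Jensen's inequality, they win with probability at least $\E_U\max|\widehat\Gamma_U|^2$. Eqs. \eqref{eq:value} and \eqref{eq:tail} now give
\begin{align}\label{eq:fourier}
\E_U\max\big|\widehat{\Gamma'}_{U,a,\lambda}\big|\leq2^{1-M^2}\qquad\text{for all $a$ and $\lambda$.}
\end{align}

\textit{5) Moments.} For independent uniform $a^1,\ldots,a^M\in\F^M\setminus\{0\}$,
\begin{align*}
\E_{U,\varphi}H_{U,\lambda}(\varphi)^M=\E_{a^1,\ldots,a^M}\,\E_{U,\varphi}\prod_{t=1}^M\Gamma'_{U,a^t,\lambda}(a^t\cdot\varphi).
\end{align*}
If the vectors have rank at most $M/2$, then at least $M/2$ of them lie in the span of their predecessors, and that span has dimension at most $M/2$. This has probability at most $2^M(d^{-M/2})^{M/2}\leq2^{M-M^2/4}$. The product is always at most $2^M$ in absolute value.

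Otherwise, let $B$ index a basis among the vectors, so that $|B|>M/2$. The vectors outside $B$ cannot span all of this basis. Choose $t_0\in B$ such that $a^{t_0}$ is outside their span. There are then $y,y'\in\F^M$ with
\begin{align*}
a^{t_0}\cdot y=a^{t_0}\cdot y'=1,\qquad a^t\cdot y=0\ \ (t\in B\setminus\{t_0\}),\qquad a^t\cdot y'=0\ \ (t\notin B).
\end{align*}
Replace $\varphi$ by $\varphi+y\chi+y'\chi'$, with independent uniform $\chi,\chi'\in\mathcal A_U$. This does not change its distribution. For fixed $\varphi$, the product becomes
\begin{align*}
\Gamma'_{U,a^{t_0},\lambda}(a^{t_0}\cdot\varphi+\chi+\chi')\,A(\chi)\,A'(\chi'),\qquad\text{with }\|A\|_\infty\|A'\|_\infty\leq2^{M-1}.
\end{align*}
Expand the first factor in characters and apply Cauchy--Schwarz and Parseval. The average over $\chi,\chi'$ is then at most $2^{M-1}\max|\widehat{\Gamma'}_{U,a^{t_0},\lambda}|$ in absolute value. Since $t_0$ does not depend on $U$, Eq. \eqref{eq:fourier} applies. The two cases together give
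\begin{align*}
\E_{U,\varphi}H_{U,\lambda}(\varphi)^M\leq4^M2^{-M^2/4}+2^{M-M^2}\leq8^M2^{-M^2/4}.
\end{align*}
By Eq. \eqref{eq:adv}, $\mathrm{Adv}\leq L2^{-M^2}+8\cdot2^{-M/8}\leq9\cdot2^{-M/8}$. This is at most $1/M\leq\eta$. \hfill\qedsymbol

\section*{Appendix D: Proof of Theorem 3}

\noindent\textit{Notes on notation}. A \emph{$j$-cell} is a time interval $[h\sigma^{-j},(h+1)\sigma^{-j})\subseteq[0,C)$ with integer $h$. For $j\leq e_d$, we divide the line $(0,1]$ into $M\sigma^{j-1}$ equal left-open intervals, called \emph{$j$-segments}. Their number divides $G$. A \emph{$j$-label} is either the symbol $\bot$ or a set of fewer than $d$ many $(j-1)$-cells. There are at most $(C\sigma^{j-1}+1)^{d-1}+1\leq\Delta^d\leq L$ such labels. A label \emph{fits} a set $X\subseteq[0,C)$ if it is not $\bot$ and all its cells lie in $X$. The Lebesgue measure of $X$ is $\mathrm{len}(X)$.\\

\noindent\textit{Proof}. \textit{1) Two properties of the sample.} With probability at least $0.9$, both of the following hold.
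\begin{itemize}
\item[(P1)] For each level $k$, a uniform drawn level-$k$ operation of a uniform cluster is discarded with probability at most $\eta$.
\item[(P2)] Let $k\in[d]$ and $j\in J_k$, and let $\mathcal I$ be the set of clusters in a given $j$-segment that have $j_k=j$. Let $F$ assign a $j$-label to each block, and let $X_i$ be a union of $(j-1)$-cells for each $i\in\mathcal I$. Then the fraction of drawn level-$k$ operations $(b,i)$ with $i\in\mathcal I$ for which $F(b)$ fits $X_i$ is at least
\begin{align*}
\E_{i=(g,\tau,\omega)\in\mathcal I}\ \Pr_{b\sim P_{\omega,k}}[F(b)\text{ fits }X_i]-\eta.
\end{align*}
\end{itemize}

For (P1), condition on the block of one drawn operation. A cluster has at most $\Delta$ drawn operations, so this block is repeated there with probability at most $\Delta R/n$. A piece contains $n/Q$ clusters, each of drawn load $2$, and averaging over contexts makes the block of an operation uniform. The other operations in the piece thus give our block a load with mean at most $2/Q$ and variance at most $4Q^{-5}$. By Chebyshev's inequality, its total load in the piece exceeds $4/Q$ with probability at most $4Q^{-3}$. So each operation is discarded with probability at most $2^{-M}$. By Markov's inequality, (P1) fails with probability at most $d2^{-M}/\eta\leq0.05$.

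For (P2), the number of operations concerned is $q=|\mathcal I|\sigma^j/d=n\sigma/(M|J_k|d)\geq nM^4$. For fixed $F$ and $(X_i)$, Hoeffding's inequality bounds the failure probability by $e^{-2\eta^2q}$. The number of choices of $F$ and $(X_i)$ is at most
\begin{align*}
L^n\,2^{|\mathcal I|C\sigma^{j-1}}\leq e^{2q/M^2}\leq e^{\eta^2q}.
\end{align*}
There are at most $dn$ pairs $(k,\mathcal I)$, so (P2) fails with probability at most $dne^{-n}\leq0.05$.

\textit{2) The induction.} Assume (P1) and (P2), and suppose that there is a schedule of latency at most $C$. We may assume that each block moves directly, at unit speed, between its consecutive stops and otherwise waits at a stop. Let $y_b(t)$ be its position at time $t\in[0,C)$, and put
\begin{align*}
\mathcal T_b(g)=\{t:\ y_b(t)=(g-\tfrac12)/G\}.
\end{align*}
Each such crossing belongs to a complete traversal of $[(g-1)/G,g/G]$. Hence $\E_g|\mathcal T_b(g)|\leq C$ for every $b$.

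A retained operation of length $2\sigma^{-j}$ contains a $j$-cell. Fix one and call it the \emph{core} of the operation. The cores at one cluster are disjoint. Let $B_k(i)$ be the union of the cores of levels $1,\ldots,k$ at cluster $i$. It is a union of $e_k$-cells, and $B_0(i)=\varnothing$.

Choose a uniform cluster $i=(g,\tau,\omega)$ and a block $b\sim P_{\omega,1}$, and write $\mathcal T=\mathcal T_b(g)$. Define the event
\begin{align*}
A_k:\qquad|\mathcal T|\leq d-1\quad\text{and}\quad|\mathcal T\setminus B_k(i)|\leq d-1-k.
\end{align*}
We prove that $\Pr[A_k]\geq\alpha_k$ for $k=0,\ldots,d$. This is a contradiction, since $A_d$ is impossible. As $g$ is independent of $b$, Markov's inequality gives $\Pr[A_0]\geq1-C/d\geq\alpha_0$. Now assume the bound for some $k<d$. For a cluster $i$, write $j$ for the coordinate $j_{k+1}$ of its type $\tau$. Note that $j-1\geq e_k$.

\textit{3) Many operations of the next level lie in heavy cells.} For each cluster $i$, define a measure on $[0,C)$ by
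\begin{align*}
\nu_i(X)=\E_{b\sim P_{\omega,1}}\big[\mathbf 1_{A_k}\,|(\mathcal T\setminus B_k(i))\cap X|\big].
\end{align*}
Put $\theta=\alpha_k/(4C)$. Call a $(j-1)$-cell $K$ \emph{heavy} if $\nu_i(K)\geq\theta\,\mathrm{len}(K)$. Let $X_i$ be the union of $B_k(i)$ and the heavy cells. The cells that are not heavy have total $\nu_i$-measure at most $\theta C$, so
\begin{align}\label{eq:heavy}
\Pr\big[|\mathcal T|<d\text{ and }\mathcal T\subseteq X_i\big]\geq\tfrac34\alpha_k.
\end{align}

For a $j$-segment $I$, let $W_b(I)$ be the set of $(j-1)$-cells $K$ with $y_b(K)\cap I\neq\varnothing$. Put $F_{j,I}(b)=W_b(I)$ if this set has fewer than $d$ elements, and $F_{j,I}(b)=\bot$ otherwise. Say that $b$ \emph{splits} $I$ if some $y_b(K)$ meets $I$ without containing it. Each $y_b(K)$ is an interval and accounts for at most two split segments. Hence $b$ splits at most a $2C/M\leq\eta$ fraction of the $j$-segments.

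Let $I$ be the $j$-segment that contains $g/G$. It also contains $(g-\frac12)/G$. If $b$ does not split $I$, then every cell of $W_b(I)$ contains a point of $\mathcal T$. Since $X_i$ is a union of $(j-1)$-cells, Eq. \eqref{eq:heavy} shows that $F_{j,I}(b)$ fits $X_i$ with probability at least $\frac34\alpha_k-\eta$.

For fixed $(g,\tau)$, the map $F_{j,I}$ does not depend on $\omega$. By Theorem 2, we may therefore draw $b$ from $P_{\omega,k+1}$ instead, at a loss of $\eta$. Applying (P2) and then (P1) loses another $2\eta$. Thus a uniform drawn level-$(k+1)$ operation $(b,i)$ of a uniform cluster is retained and has $F_{j,I}(b)$ fitting $X_i$ with probability at least $\frac34\alpha_k-4\eta\geq\alpha_k/2$.

The block of such an operation is in $I$ throughout the core. So the core lies in a cell of $W_b(I)$, and hence in $X_i$. It is disjoint from $B_k(i)$, so it lies in a heavy cell. Let $Y_i$ be the union of the level-$(k+1)$ cores at $i$ that lie in heavy cells. The level has $\sigma^j/d$ drawn operations and cores have length $\sigma^{-j}$, which gives
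\begin{align}\label{eq:Y}
\E_i\,\mathrm{len}(Y_i)\geq\frac{\alpha_k}{2d}.
\end{align}

\textit{4) These operations cover crossing times.} The cores in $Y_i$ could still fall between the crossing times inside the heavy cells. We show that this cannot happen at a typical scale $j$.

Fix $(g,\omega)$ and define a random pair $(\Lambda,\zeta)$ as follows. Draw $b\sim P_{\omega,1}$ and an independent uniform $h\in\{0,\ldots,d-1\}$.
\begin{itemize}
\item If $h=0$, let $\Lambda=\ast$ and let $\zeta$ be uniform on $[0,C)$.
\item If $1\leq h\leq|\mathcal T|<d$, let $\zeta$ be the $h$-th element of $\mathcal T$. Let $\Lambda$ consist of $h$ and the list, in order and with repetitions, of the $e_k$-cells that contain the elements of $\mathcal T$.
\item Otherwise, let $\Lambda=\bot$ and $\zeta=0$.
\end{itemize}
The law of this pair does not depend on $\tau$. The entropy of $\Lambda$ is at most $\ln(2+d(C\sigma^{e_k}+1)^{d-1})\leq2de_k\ln\sigma$. Let $\zeta_j$ be the $j$-cell that contains $\zeta$. By the chain rule for mutual information and the choice of $w$,
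\begin{align*}
\frac1{|J_{k+1}|}\sum_{j\in J_{k+1}}\mathrm I(\Lambda;\zeta_j\mid\zeta_{j-1})\leq\frac{2de_k\ln\sigma}{(w-1)e_k}\leq\frac{\eta^2}2.
\end{align*}
Put $\varepsilon_i=\sqrt{2\,\mathrm I(\Lambda;\zeta_j\mid\zeta_{j-1})}$ for the values $(g,\omega,j)$ of cluster $i$. Since $j$ is uniform on $J_{k+1}$ and independent of $(g,\omega)$, we have $\E_i\varepsilon_i\leq\eta$.

Fix $i$. For each heavy cell $K$, put $\rho_K=\Pr[\zeta\in Y_i\mid\zeta\in K]$. The set $Y_i$ is a union of $j$-cells inside heavy cells. Pinsker's inequality therefore gives, for every set $\mathcal L$ of values of $\Lambda$,
\begin{align}\label{eq:pinsker}
\Big|\Pr[\Lambda\in\mathcal L,\ \zeta\in Y_i]-\sum_{K\text{ heavy}}\rho_K\Pr[\Lambda\in\mathcal L,\ \zeta\in K]\Big|\leq\varepsilon_i.
\end{align}
Because $B_k(i)$ is a union of $e_k$-cells, a value of $\Lambda$ of the second kind determines whether $A_k$ holds and whether $\zeta\in B_k(i)$. So there is a set $\mathcal L_i$ with $\nu_i(X)=d\Pr[\Lambda\in\mathcal L_i,\zeta\in X]$ for all $X$. Also, $\mathrm{len}(X)=Cd\Pr[\Lambda=\ast,\zeta\in X]$. Apply Eq. \eqref{eq:pinsker} first to $\mathcal L_i$ and then to $\{\ast\}$, and use $\theta C\leq1$:
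\begin{align*}
\nu_i(Y_i)\geq\sum_{K\text{ heavy}}\rho_K\nu_i(K)-d\varepsilon_i\geq\theta\sum_{K\text{ heavy}}\rho_K\,\mathrm{len}(K)-d\varepsilon_i\geq\theta\,\mathrm{len}(Y_i)-2d\varepsilon_i.
\end{align*}
If $A_k$ holds and a point of $\mathcal T\setminus B_k(i)$ lies in $Y_i$, then $A_{k+1}$ holds. Hence $\nu_i(Y_i)\leq d\Pr[A_{k+1}\mid i]$. Averaging over $i$ and using Eqs. \eqref{eq:Y} and \eqref{eq:alpha}, we obtain
\begin{align*}
\Pr[A_{k+1}]\geq\frac1d\Big(\frac{\alpha_k^2}{8Cd}-2d\eta\Big)=2\alpha_{k+1}-\alpha_d\geq\alpha_{k+1}.
\end{align*}
The induction is complete. \hfill\qedsymbol

\section*{Appendix E: Proof of Theorem 4}

\noindent\textit{Proof}. Fix an assignment $x$ that violates at most a $\delta$ fraction of the equations. Write $x_U$ and $x_V$ for the tuples of values that it gives to the variables of $U$ and $V$. If $x$ satisfies every equation of $U$, give each block with profile $(z,U,\varphi)$ the \emph{color}
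\begin{align*}
(z,\varphi(x_U))\in[Z]\times\F^M.
\end{align*}
There are $Q$ colors. All other blocks are uncolored. An operation inherits the color of its block.

\textit{1) Colors determine levels.} Consider a cluster with context $\omega$. By Eq. \eqref{eq:constraint}, a level-$k$ operation of color $(z,y)$ satisfies
\begin{align*}
a_z\cdot y=\psi_z(x_{V_z})+c_k.
\end{align*}
So at each cluster, all drawn operations of one color have the same level and the same length. Adding to $\varphi$ a constant vector orthogonal to $a_z$ preserves Eq. \eqref{eq:constraint}. Hence $\varphi(x_U)$ is uniform on the displayed hyperplane, and a drawn operation has any given color with probability at most $d/Q$.

Call a cluster \emph{regular} if at most a $4M^{-4}$ fraction of the drawn operations of each level is uncolored, and the drawn operations of each color have total length at most $4/Q$. Call it \emph{irregular} otherwise.

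\textit{2) Regular clusters.} Consider the retained operations at regular clusters that have a given color and lie in a given piece. All their loads are at most $4/Q$, and each cluster sees a single length. Scale by $Q/4$ and apply Lemma A.6 with $\xi=Q^{-2}$. We obtain six passes of duration $68/Q$ that leave load at most $16/Q^2$ at each cluster.

Number the pieces from left to right by $h=0,\ldots,Q-1$, and number the colors by $h'=0,\ldots,Q-1$. For each of the six passes, start the part that belongs to $(h,h')$ at time $68(h+h')/Q$. A block then traverses the pieces in order, and a cluster serves different colors in disjoint windows. This gives six passes of duration $136$.

The retained operations that remain at regular clusters, including the uncolored ones, have cluster loads at most $16/Q+8M^{-4}\leq9M^{-4}$ and block loads at most $4$. One pass from Lemma A.5 reduces the block loads to at most $72M^{-4}$. All lengths are multiples of $1/\Delta$. By Lemma A.4(a), one further pass of duration $O(M^{-4}\log^2\Delta)=O(1)$ executes the rest.

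\textit{3) Every profile meets few irregular clusters.} Irregular clusters may exist, and their operations must also be executed. Choose a uniform cluster, and condition on its type $\tau$ and on the profile $v=(z,U,\varphi)$ of one specified drawn operation. For $z'\in[Z]$, let $\theta_{z'}$ be the probability that the verifier's tuple contains a violated equation, given $V=V_{z'}$. The variables $\theta_{z'}$ with $z'\neq z$ are unaffected by the conditioning. They are independent, lie in $[0,1]$, and have mean at most $r\delta=1/Z$. Therefore
\begin{align*}
\Pr\Big[\sum_{z'\neq z}\theta_{z'}>M^2\Big]\leq e^{2-M^2}\leq2^{-M^2}.
\end{align*}
Fix a context outside this event. The other operations of the cluster are independent, and each is uncolored with probability at most $(M^2+1)/Z\leq2M^{-4}$. Each of the $Q+d$ conditions for regularity now has the following form: a count, whose mean without the specified operation is at most some $\mu\geq Q^3$, is at most $2\mu$. By Chernoff's bound, some condition fails with probability at most $(Q+d)e^{-Q^3/12}\leq2^{-M^2}$.

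Let $q_v$ be the number of drawn operations with profile $v$ at irregular clusters, and put $\kappa=2^{2-M^2}\Delta$. The expected number of all drawn operations with profile $v$ is at most $\Delta n_v$. The preceding bounds thus give $\E q_v\leq\kappa n_v/2$. Different clusters contribute independently, and each contributes at most $\Delta$. By Chebyshev's inequality,
\begin{align*}
\Pr[q_v>\kappa n_v]\leq\frac{2\Delta}{\kappa n_v}\leq\frac{2^{M^2}R}n.
\end{align*}
There are at most $R$ profiles and $n\geq G$. So with probability at least $0.95$, we have $q_v\leq\kappa n_v$ for every $v$.

\textit{4) Irregular clusters.} Condition on the profiles of all drawn operations, and assume the last event. The set of irregular clusters is now fixed, while each operation still picks its block independently and uniformly within its profile. Form the bipartite multigraph on blocks and irregular clusters whose edges are the drawn operations. We show that it is unlikely to have a subgraph with more edges than vertices, by the usual count for subcritical random graphs \cite{er}.

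A minimal such subgraph is connected, has minimum degree at least two, and consists of a spanning tree and two extra edges. If it has $t$ clusters, then it has at most $t+1$ blocks. Root the tree at a cluster. There are $2^{O(t)}$ possible shapes, and we count the embeddings of each shape as follows.
\begin{itemize}
\item The root has at most $n$ choices.
\item A tree edge from a cluster to a child block has at most $\Delta$ choices, and it determines that block.
\item A tree edge from a block of profile $v$ to a child cluster has at most $\kappa n_v$ choices. Each choice determines that cluster and hits the block with probability $1/n_v$.
\item An extra edge has at most $\Delta$ choices at its cluster. Each hits the prescribed block with probability at most $R/n$.
\end{itemize}
Since $\kappa\Delta\leq2^{-M^2/2}$, the expected number of such subgraphs is at most
\begin{align*}
\sum_{t\geq1}2^{O(t)}\,n\,\Delta^{t+1}\kappa^{t-1}\Big(\frac{\Delta R}n\Big)^2=O\Big(\frac{\Delta^4R^2}n\Big)\leq0.05.
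\end{align*}
If there is none, Hall's theorem assigns every edge to one of its endpoints so that no vertex receives two edges. Among the retained operations assigned to blocks, each block has at most one, so they form a pass of duration $2$. Among those assigned to clusters, each cluster has at most one, so they form a pass of duration $4$.

\textit{5) Total latency.} Number the blocks, and the clusters in tour order, from $0$ to $n-1$. Starting each filler operation $(b,i)$ at time $(b+i)/n$ gives a pass of duration $2$. We have used eleven passes, each of duration bounded by an absolute constant, on a tour of length $2$. \hfill\qedsymbol

\section*{Appendix F: Proof of Theorem 5}

\noindent\textit{Proof}. Compute a tour of at most twice the minimum length. Let $X\leq T^*$ be the maximum of half its length and all loads. Scale time so that $X=\varepsilon_0/4$, where $\varepsilon_0$ is a small absolute constant. Raise every length to at least $X/(s+n)$, and then round it up to a power of two. All loads are now at most $\varepsilon_0$, and all lengths are multiples of a power of two $h$ with $1/h=O(s+n)$. We show that if the remaining loads are at most $\varepsilon\leq\varepsilon_0$, then three passes of duration $O(1)$ reduce them to at most $\varepsilon^{3/2}$.

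\textit{1) Long operations.} Each block and each cluster has at most $1/\varepsilon$ operations of length at least $\varepsilon^2$. For these operations alone, assign delays in $h\mathbb Z\cap[0,3)$ to the blocks one at a time. By \eqref{eq:overlap}, at most $2/h$ delays conflict with earlier blocks. So one pass executes all long operations.

\textit{2) Block loads.} Lemma A.5 reduces the block loads to at most $2\varepsilon^2$.

\textit{3) Cluster loads.} Choose independent uniform delays in $h\mathbb Z\cap[0,1)$. For a cluster $i$ and a length $p$ that occurs there, let $q_{i,p}$ be the number of its remaining operations of length at least $p$. Let $Y_{i,p}$ be the number of its postponed operations of length $p$. Reveal the delays in the order used for postponing at $i$. By \eqref{eq:overlap}, each operation is postponed with conditional probability at most $2\varepsilon$, and so $\E e^{Y_{i,p}}\leq e^{4\varepsilon q_{i,p}}$. The event
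\begin{align*}
A_{i,p}:\qquad Y_{i,p}>5\varepsilon q_{i,p}+2\ln(1/p)
\end{align*}
thus has probability at most $p^2e^{-\varepsilon q_{i,p}}$, and it depends on $q_{i,p}$ delays. Give it weight $p^2$ in Lemma A.3. For each length $p'<\varepsilon^2$, a block takes part in at most $\varepsilon/p'$ events $A_{i',p'}$. The events of a block therefore have total weight at most $2\varepsilon^3$. The product in Lemma A.3 is at least $e^{-4\varepsilon^3q_{i,p}}\geq e^{-\varepsilon q_{i,p}}$, so all the events can be avoided in expected polynomial time. Since $\sum_ppq_{i,p}\leq2\varepsilon$, the postponed load of each cluster is at most
\begin{align*}
10\varepsilon^2+2\sum_{p<\varepsilon^2}p\ln(1/p)=O\big(\varepsilon^2\ln(1/\varepsilon)\big)\leq\varepsilon^{3/2},
\end{align*}
where $p$ ranges over powers of two.

After $O(\log\log\log m)$ repetitions, all loads are at most $\varepsilon=1/\log^2m$. Scan the clusters in tour order, and close a group as soon as its total load reaches $\varepsilon$. This gives at most $\min\{n,s+1\}\leq m+1$ groups, each of load at most $2\varepsilon$. Treat each group as one cluster, and merge the operations of each block within it. Lemma A.4(b) gives a final pass of duration $O(\varepsilon\log^2m)=O(1)$. Each pass, including its travel, takes time $O(X)$, so the total latency is $O(\log\log\log m)\,T^*$. \hfill\qedsymbol

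\end{document}
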